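# WHEN DOES A BENIGN LANDSCAPE MAKE ALTERNATING MINIMIZATION WORK IN INDUCTIVE MATRIX COMPLETION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given enough observations, the factorized inductive matrix completion (IMC) problem has a benign landscape: each critical point is either the true solution or a strict saddle. This geometry has been offered as an explanation for the success of alternating minimization (AM). We ask whether it actually forces AM to succeed, and find that the answer changes between rank two and rank three. For rank at most two, a benign landscape implies that AM recovers the unknown matrix from almost every initialization. For every rank $r\ge3$, we construct IMC problems whose measurement operators are arbitrarily close to an isometry, yet randomly initialized AM converges to a strict saddle with probability arbitrarily close to one. Finally, we show that under a rank condition on the observation pattern, generic features exclude this failure at every rank.

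***Index Terms***— inductive matrix completion, alternating minimization, saddle points, random initialization

## 1. INTRODUCTION

In inductive matrix completion [1, 2], we observe some entries of $M^*=XW^*Y^T$, where the feature matrices $X,Y$ are known and $W^*\in\mathbb R^{d_1\times d_2}$ has rank $r$. A standard approach writes $W=UV^T$ and solves least squares problems for $U$ and $V$ in turn.

Ghassemi, Sarwate, and Goela [3] studied the landscape of a regularized version of this problem through the restricted isometry property (RIP). Zilber and Nadler [4] proved that the unregularized problem has a benign landscape given on the order of $d_1d_2$ observations, up to incoherence and logarithmic factors. McRae [5] obtained a nearly optimal sample size for independent rank-one measurements.

The authors of [3] also drew an algorithmic conclusion, attributing the recovery achieved by AM at least partly to this geometry. Known guarantees for AM rest on other grounds. Jain et al. [6] use a spectral initialization and an RIP constant that shrinks with the rank and condition number of $W^*$. Zhong et al. [2] also initialize spectrally. Random initialization has been analyzed for rank one and Gaussian measurements [7, 8], and Lee and Stöger [7] leave higher ranks open.

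General saddle avoidance theorems [9, 10] require a nondegenerate iteration map. In particular, the theorem of Li, Zhu, and Tang [11] for exact AM assumes strong convexity in each block and a mixed Hessian of full rank. Low-rank AM has a more serious difficulty, because its iteration map is singular where the rank drops. Rank-deficient limits are a known obstacle for gradient methods on sets of low-rank matrices [12]. Hou, Li, and Zhang [13] showed that Riemannian gradient methods avoid some of them.

In this paper we ask: *does a benign landscape by itself imply that AM finds $W^*$?* We show that it does if and only if $r\le2$. When one singular value of the iterates tends to zero, the singularity of the iteration repels them. When two tend to zero, they can take turns being the smaller one, and their effects can cancel. Our main technical contribution is an explicit IMC problem in which this cancellation makes a strict saddle attract nearly all initializations.

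We also show that generic features rule out rank-deficient limits. Together with [5], this gives global convergence of AM from $O(r(d_1+d_2)\log(d_1+d_2))$ Gaussian rank-one measurements. It holds for every rank and condition number, without resampling or spectral initialization.

## 2. PROBLEM MODEL

**Notation and Definitions.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_i$ for coordinate vectors, and $E_{ij}=e_ie_j^T$. A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue.

**Inductive Matrix Completion.** Let $x_i^T$ and $y_j^T$ be the rows of $X\in\mathbb R^{n_1\times d_1}$ and $Y\in\mathbb R^{n_2\times d_2}$. Let $\Omega$ be the set of $m$ observed positions, and let $W^*$ have rank exactly $r\ge1$. Define

$$q(D)=\frac1m\sum_{(i,j)\in\Omega}(x_i^TDy_j)^2=\langle D,H(D)\rangle,\qquad f(W)=q(W-W^*),$$

where $H$ is self-adjoint. The residual is $Z(W)=H(W^*-W)=-\frac12\nabla f(W)$.

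**Alternating Minimization.** Starting from $U_0\in\mathbb R^{d_1\times r}$, AM minimizes $f(UV^T)$ over $V$, then over $U$, and so on. As in [2, 6], no regularizer is used. Let $W_t$ be the product after $t$ minimizations.

For even $t$, the matrix $W_{t+1}$ minimizes $f$ among matrices whose columns lie in the column space of $W_t$. If $P$ projects onto that space, then

$$PZ(W_{t+1})=0.\tag{1}$$

For odd $t$ the same holds with rows in place of columns. Orthonormalizing the factors between steps does not change the products.

**Definition 1.** *An initialization is regular if every $W_t$ has rank $r$.*

The first assumption below makes the least squares steps uniquely solvable. The second is the benign landscape property, stated for the unregularized loss as in [4, 5].

**Assumption 1** (Well-posed steps). *There is $\alpha>0$ such that $q(D)\ge\alpha\|D\|^2$ whenever $\operatorname{rank}D\le r$.*

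**Assumption 2** (Benign landscape). *Every critical point of $(U,V)\mapsto f(UV^T)$ satisfies $UV^T=W^*$ or is a strict saddle.*

Both assumptions hold if, for some $\delta\le1/6$,

$$(1-\delta)\|D\|^2\le q(D)\le(1+\delta)\|D\|^2\quad\text{for all }D.\tag{2}$$

Indeed, [5, Theorem 1.1] gives Assumption 2 whenever the ratio of the upper and lower constants is below $6/(\sqrt5+2)$.

## 3. GEOMETRIC ANALYSIS

Our main result is the following dichotomy.

**Theorem 1.** *i) If $r\le2$ and Assumptions 1 and 2 hold, then $W_t\to W^*$ for almost every $U_0$.*

*ii) Let $r\ge3$, $\delta\in(0,1/6]$, and $p<1$. There is an IMC problem with $d_1=d_2=d$ and $n_1=n_2=n$ that satisfies (2) and*

$$X^TX=Y^TY=nI,\qquad \|x_i\|^2,\ \|y_j\|^2\le2d,$$

*for which AM fails in the following sense. If $U_0$ has independent standard Gaussian entries, then with probability at least $p$ it is regular and $W_t\to\bar W$. Here $\bar W$ has rank $r-2$ and is the product of the factors at a strict saddle.*

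We first show that limits of rank at least $r-1$ cause no harm, which gives part i). We then construct the problem in part ii), and finally treat generic features.

### 3.1. Limits of rank at least $r-1$

**Theorem 2.** *Under Assumptions 1 and 2, almost every $U_0$ is regular, and its iterates converge either to $W^*$ or to a nonzero matrix of rank at most $r-2$.*

The strategy is to find, near each undesirable limit, a cone of differences between trajectories that AM preserves and expands. We begin with convergence, using the standard Łojasiewicz argument [14].

**Lemma 1.** *Under Assumption 1, almost every $U_0$ is regular, and the iterates of every regular $U_0$ converge to a nonzero matrix.*

*Proof.* While the rank remains $r$, the map $\Phi_t:U_0\mapsto W_t$ is rational. If $U_0$ spans the column space of $W^*$, all iterates equal $W^*$. By induction, the rank therefore drops by time $t$ only on a proper algebraic set.

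Fix a regular $U_0$. Its iterates are bounded by Assumption 1. Put $s_t=\|W_{t+1}-W_t\|$, $f_\infty=\lim f(W_t)$, and $g_t=f(W_t)-f_\infty$. Orthogonality in least squares gives $g_t-g_{t+1}\ge\alpha s_t^2$.

Consider the polynomial $(U,S,V)\mapsto f(USV^T)$. By (1) and its analogue for rows, its gradient at a thin SVD of $W_t$ has norm $O(s_t)$. These SVDs lie in a compact set. The Łojasiewicz gradient inequality thus gives $g_t^\vartheta\le Cs_t$ for some $\vartheta\in(0,1)$ and all large $t$. Hence

$$s_t\le C'(g_t^{1-\vartheta}-g_{t+1}^{1-\vartheta}),$$

so $\sum s_t<\infty$. The limit is nonzero because $f(W_1)\le f(0)-\alpha\|W_1\|^2$. □

Let $T$ be the map $W_t\mapsto W_{t+2}$, for even $t$, on the manifold of rank-$r$ matrices.

**Definition 2.** *A matrix $\bar W$ has an expanding cone if there are a bounded open neighborhood $\mathcal N$ of $\bar W$, a number $\lambda>1$, and a continuous function $\psi$, positively homogeneous of degree one, with the following properties.*

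*a) Every rank-$r$ matrix in $\mathcal N$ has a tangent vector on which $\psi>0$.*

*b) Suppose that $W,W'$ and their next two iterates have rank $r$ and lie in $\mathcal N$. If $\psi(W'-W)>0$, then $\psi(TW'-TW)\ge\lambda\psi(W'-W)$.*

**Lemma 2.** *In this situation, the initializations whose iterates eventually remain in $\mathcal N$ form a null set.*

*Proof.* Let $k_j$ be the maximal rank of the derivative $D\Phi_{2j}$. It is attained almost everywhere, since $\Phi_{2j}$ is rational. The sequence $k_j$ is nonincreasing, hence eventually constant. Also $\operatorname{rank}DT^j\le k_j$, because $T^j(W)=\Phi_{2j}(U)$ for any basis $U$ of the column space of $W$.

Suppose the lemma fails. For some $j$ with $k_j=k_{2j}$, the set $\mathcal S$ of regular initializations that stay in $\mathcal N$ from time $2j$ onward has positive measure. Choose a density point $U_0\in\mathcal S$ at which $D\Phi_{4j}$ has rank $k_{2j}$, and put $W=\Phi_{2j}(U_0)$. The range of $D\Phi_{4j}(U_0)$ lies in that of $DT^j(W)$. Comparing dimensions shows that the ranges are equal.

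Take a tangent vector $\dot W$ at $W$ with $\psi(\dot W)>0$. Applying b) $j$ times along a short curve with this tangent gives $\psi(DT^j(W)\dot W)>0$. Thus $\psi\circ D\Phi_{4j}(U_0)$ is positive on a nonempty open cone. By density, some $U_0'\in\mathcal S$ satisfies

$$\psi\big(\Phi_{4j}(U_0')-\Phi_{4j}(U_0)\big)>0.$$

Property b) now makes the difference of two bounded trajectories unbounded, a contradiction. □

**Lemma 3.** *If $(\bar U,\bar V)$ is a strict saddle and $\bar W=\bar U\bar V^T$ has rank $r$, then $\bar W$ has an expanding cone.*

*Proof.* We use the usual linearization of AM, as in [11]. Write the Hessian as $\begin{pmatrix}A&C\\C^T&B\end{pmatrix}$, where $A,B\succ0$ by Assumption 1. One round of AM, acting on $U$, has derivative $A^{-1}CB^{-1}C^T$. Since $A-CB^{-1}C^T$ is not positive semidefinite, this derivative has an eigenvector $\dot U$ with eigenvalue greater than one.

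If $D\Phi_2(\bar U)\dot U$ vanished, then $\dot U$ would have the form $\bar UR$. Such directions have eigenvalue one. So $D\Phi_2(\bar U)\dot U$ is an unstable eigenvector of $DT(\bar W)$.

Extend $T$ smoothly to an ambient neighborhood of $\bar W$. Split $\Delta=\Delta^u+\Delta^c$ according to whether the eigenvalues of $DT(\bar W)$ have modulus greater than one. In suitable norms, $DT(\bar W)$ expands $\Delta^u$ by at least $\lambda'$ and $\Delta^c$ by at most $\lambda$, where $1<\lambda<\lambda'$. Then $\psi(\Delta)=|\Delta^u|-|\Delta^c|$ satisfies b) in a small neighborhood. Property a) follows from the eigenvector and continuity of tangent spaces. □

The next lemma concerns points where $T$ is singular and cannot be linearized.

**Lemma 4.** *If $\operatorname{rank}\bar W=r-1\ge1$ and $\bar Z=Z(\bar W)\ne0$, then $\bar W$ has an expanding cone.*

*Proof.* Let $\bar P,\bar Q$ project onto the column and row spaces of $\bar W$, and let $P_Z,Q_Z$ do the same for $\bar Z$. Let $\beta$ be the largest eigenvalue of $H$, put $\gamma=\alpha/(2\beta)$, and define

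$$\psi(\Delta)=\|P_Z\Delta(I-\bar Q)\|-\gamma\|\Delta\|,\qquad 
\tilde\psi(\Delta)=\|(I-\bar P)\Delta Q_Z\|-\gamma\|\Delta\|.$$

Let $\mathcal N$ be the ball of small radius $\eta$ about $\bar W$. Constants below do not depend on $\eta$.

For $W\in\mathcal N$ of rank $r$, let $\sigma uv^T$ be its last singular component. Let $Q_1$ project onto its first $r-1$ right singular vectors. Then $\sigma\le\eta$ and $Q_1-\bar Q=O(\eta)$. For a unit vector $z$ in the range of $P_Z$, the tangent vector $zv^T$ has $\psi(zv^T)>0$. This proves a).

Now take $W,W'$ as in b), and put $\Delta=W'-W$. Denote their column projections by $P,P'$, their next iterates by $W_+,W'_+$, and the new difference by $\Delta_+$. Set

$$\Theta=(I-P')P,\qquad\theta=\|\Theta\|=\|(I-P)P'\|.$$

Since $\Theta W=-(I-P')\Delta$, we have $\sigma\theta\le\|\Delta\|$. Equation (1) gives $P'\bar Z=O(\eta)$, hence $P_ZP'=O(\eta)$. Therefore

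$$P_Z\Delta(I-\bar Q)=P_Z(I-P')\Delta(I-Q_1)+O(\eta\|\Delta\|)
=-\sigma P_Z\Theta uv^T+O(\eta\|\Delta\|).$$

As $\psi(\Delta)>0$, it follows that $\sigma\|P_Z\Theta\|\ge\gamma\|\Delta\|/2$. Consequently,

$$\|P_Z\Theta\|\ge\gamma\theta/2,\qquad\|\Delta\|\le2\eta\theta/\gamma.\tag{3}$$

Put $\Lambda=\Theta^T\bar Z$. Then $P\Lambda=\Lambda=\Lambda Q_Z$, and $\|\Lambda\|\ge c\theta$ by (3). Moreover $\Theta\bar W=\Theta W+O(\eta\theta)=O(\eta\theta)$, so $\bar P\Lambda=O(\eta\theta)$. Using (1) and (3), we obtain

$$(I-P)\Delta_+=(I-P)\Delta+(I-P)P'(W'_+-W')=O(\eta\theta),$$

$$PH(\Delta_+)=-PZ(W'_+)=-\Theta^TZ(W'_+)=-\Lambda+O(\eta\theta).$$

On $\{D:PD=D\}$, the self-adjoint operator $D\mapsto PH(D)$ has spectrum in $[\alpha,\beta]$. Hence

$$\|\Delta_+\|\le(\alpha^{-1}+O(\eta))\|\Lambda\|,\qquad
-\langle\Delta_+,\Lambda\rangle\ge(\beta^{-1}-O(\eta))\|\Lambda\|^2.$$

Since $\Lambda=(I-\bar P)\Lambda Q_Z+O(\eta\|\Lambda\|)$, these bounds and (3) give, for small $\eta$,

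$$\tilde\psi(\Delta_+)\ge\Big(\frac1{2\beta}-O(\eta)\Big)\|\Lambda\|\ge2\|\Delta\|\ge2\psi(\Delta).$$

The transposed argument applies to the next step, with $\psi$ and $\tilde\psi$ exchanged. This proves b) with $\lambda=4$. □

*Proof of Theorem 2.* By (1), any factorization of a rank-$r$ limit is a critical point. Unless the limit is $W^*$, Lemma 3 applies. A limit of rank $r-1$ has nonzero residual, since otherwise it would be a global minimizer violating Assumption 2. So Lemma 4 applies to it. Countably many of the resulting neighborhoods cover all these limits, and Lemmas 1 and 2 finish the proof. □

### 3.2. An attracting saddle of rank $r-2$

We now prove Theorem 1 ii). AM will have an invariant curve with a parameter $a$ that tends to zero. Along it, two singular values have orders $|a|$ and $a^2$, and they exchange roles at each step. We choose $q$ so that perturbations toward the missing part of $W^*$ cancel to first order.

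**The quadratic form.** Divide the row indices, and likewise the column indices, into four groups: a core $\mathsf C=\{0,1,2,3\}$, a set $\mathsf O$ of size 8, a set $\mathsf E$ of size $r-3$, and padding.

We choose a small $\epsilon>0$ first, then a small $\tau>0$ and a large $d$. Let $\rho\in(-\epsilon^4,0)$ solve

$$\rho(1+2\epsilon^2)^2+\epsilon^4(1-\rho)^2=0.\tag{4}$$

A solution exists because the left side changes sign on this interval. Put

$$\nu=-\frac{\rho(1+\epsilon^2)}\epsilon,\quad\omega=\epsilon-\nu\rho,\quad
\chi=\frac1{1-\rho^2-\epsilon\omega},\quad\mu=\frac{\omega}{\epsilon^3\rho(1-\rho^2)^2},$$

$$L=\begin{pmatrix}\epsilon&\epsilon\\-\rho\epsilon&\nu\end{pmatrix},\qquad
\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

For $c=(c_0,c_1)^T$ and $w=(w_0,w_1)^T$, let

$$R(c,w)=\|c\|^2+\|w\|^2+\epsilon^2(w_0+w_1)^2+2\rho c_0c_1-2c^TLw.$$

Write $D_\circ$ for the block of $D$ on $\{0,1\}\times\{0,1\}$. For $i=2,3$, put $c^i=(D_{0i},D_{1i})^T$ and $w^i=(D_{i0},D_{i1})^T$. The form on the core is

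$$\begin{aligned}q_{\mathsf C}(D)={}&\|D_\circ\|^2+2\rho\det D_\circ+(D_{22}-\langle L,D_\circ\rangle)^2+(D_{33}-\langle L^T,D_\circ\rangle)^2\\&+D_{23}^2+D_{32}^2+R(c^2,w^2)+R(w^3,c^3).\end{aligned}$$

Its half-gradient at $E_{00}$ is

$$G=\begin{pmatrix}1+2\epsilon^2&\epsilon^2(1-\rho)\\\epsilon^2(1-\rho)&-\rho(1+2\epsilon^2)\end{pmatrix}\oplus(-\epsilon I_2).$$

By (4), $G$ has rank three, and

$$\operatorname{range}G=\operatorname{span}(e_0+a_0e_1,e_2,e_3),\qquad a_0=\frac{\epsilon^2(1-\rho)}{1+2\epsilon^2}.\tag{5}$$

Regard a matrix $B\in\mathbb R^{8\times2}$ as four stacked $2\times2$ blocks $(B_0;B_1;B_2;B_3)$. Define a form $h$ and matrices $J,N\in\mathbb R^{\mathsf O\times\mathsf O}$ by

$$h(B)=\|B_0\|^2+\|B_1-\epsilon B_0\|^2+\|B_2-\epsilon B_0\Pi\|^2+\|B_3-\epsilon B_0\Pi\|^2,$$

$$JB=(B_0;0;0;0),\qquad N^TB=\mu(-\epsilon B_1;0;0;B_2).$$

For $A\in\mathbb R^{\mathsf C\times\mathsf C}$ and $A'\in\mathbb R^{\mathsf O\times\mathsf O}$, write

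$$[A,A'](D)=\sum_{i,j\in\mathsf C}\ \sum_{k,l\in\mathsf O}A_{ij}A'_{kl}(D_{ij}D_{kl}+D_{il}D_{kj}).$$

With $K=E_{10}-\rho E_{01}$, the full form is

$$\begin{aligned}q(D)={}&q_{\mathsf C}(D)+h(D_{\mathsf O,\{2,3\}})+h\big((D_{\{2,3\},\mathsf O})^T\big)+{\sum}'D_{ij}^2\\
&-2\tau\big(\chi[G,J]+[K,N]+[K^T,N^T]\big)(D).\end{aligned}\tag{6}$$

Here $\sum'$ runs over all entries absent from the first three terms. The operator $H$ is within $O(\epsilon)+O_\epsilon(\tau)$ of the identity, independently of $d$. So (2) holds for suitable $\epsilon$ and all small $\tau$. From now on, smaller matrices are extended by zeros.

**Lemma 5.** *For small $\epsilon,\tau$ and large $d$, the form (6) arises from features satisfying the conditions of Theorem 1 ii).*

*Proof.* The forms $(x^TDy)^2$ span the space $\mathcal Q$ of quadratic forms in which $D_{ij}D_{kl}$ and $D_{il}D_{kj}$ always have equal coefficients. We check that $q\in\mathcal Q$.

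The coefficients of $D_{00}D_{11}$ and $D_{01}D_{10}$ are $2\rho+4\epsilon\nu$ and $-2\rho-4\rho\epsilon^2$, which agree. Products of $D_{22}$ or $D_{33}$ with entries of $D_\circ$ are matched by the last term of $R$. The cross terms in $h$ match because $\Pi$ is symmetric, and the brackets match by definition. Every other monomial lies in a single row or column and is its own partner.

Next, $\|D\|^2$ is interior, within $\mathcal Q$, to the convex cone generated by the forms $(x^TDy)^2$. This is a real analogue of the separability of states near the identity [15]. To prove it, choose a basis of $\mathcal Q$ consisting of such forms with unit $x,y$. Subtracting any one of them from $\|D\|^2$ leaves an element of the cone, as we see by completing $x,y$ to orthonormal bases. Averaging over the basis proves the claim.

Apply this fact to the $12\times12$ block on $\mathsf C\cup\mathsf O$, and observe every other entry separately. For large $d$, Carathéodory's theorem gives

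$$q(D)=\sum_{k=1}^m\lambda_k(\hat x_k^TD\hat y_k)^2$$

with unit vectors and $m\le2d^2$. Here $0<\lambda_k\le2$ by (2). Multiply both vectors by $(m\lambda_k)^{1/4}$ to obtain $x_k,y_k$, and take $\Omega=\{(k,k):k\le m\}$.

Finally, choose $n\ge2m$ with $d\mid n-m$, large enough that $nI-\sum_kx_kx_k^T\succeq0$. Split each of its $d$ spectral components equally among $(n-m)/d$ unobserved rows of $X$. Do the same for $Y$. Every row then has squared norm at most $2d$. □

**The target and the saddle.** Let $\bar W=E_{00}+I_{\mathsf E}$. From (6),

$$H(E_{00})=G-\tau\chi G_{00}J,\qquad H(J)=J-2\tau\chi G.$$

Therefore the rank-$r$ matrix

$$W^*=\bar W+\frac{\tau}{1-2\tau^2\chi^2G_{00}}\,(J+2\tau\chi E_{00})$$

satisfies $H(W^*-\bar W)=\tau J$. Up to an additive constant,

$$f(W)=q(W-\bar W)-2\tau\langle J,W\rangle.\tag{7}$$

Factor $\bar W$ with two zero columns in each factor. This is a critical point. Filling corresponding zero columns with a small vector from the range of $J$ decreases (7) to second order, so it is a strict saddle.

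**The invariant curve.** We ignore the padding for now. The function (7) is unchanged by transposing $W$ and exchanging the indices 2 and 3. Up to this symmetry, both steps of AM are given by one map $F$ on subspaces: minimize $f$ over a given column space, take the row space of the minimizer, and exchange coordinates 2 and 3.

We use the chart with pivot indices $\{0,2,3\}\cup\mathsf E$, which also label the columns. A point $(a,\Xi)$ denotes the span of $U(a)+\Xi$, where

$$U(a)=[\,e_0+ae_1,\ e_2,\ e_3,\ (e_j)_{j\in\mathsf E}\,]$$

and $\Xi$ vanishes in the pivot rows and at position $(1,0)$.

Suppose $\Xi=0$. Then the rows in $\mathsf O$ vanish, and so do all terms of (7) involving $\tau$. Put $D=W-\bar W$. Since $W_\circ$ has rank at most one,

$$\|D_\circ\|^2+2\rho\det D_\circ=\|W_\circ-\operatorname{diag}(1,\rho)\|^2-\rho^2.$$

The remaining terms are nonnegative and can all be made zero. So the minimizer is $U(a)V(a)^T$, where

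$$V(a)=\Big[\frac{e_0+\rho ae_1}{1+a^2},\ S_2e_2,\ S_3e_3,\ (e_j)_{j\in\mathsf E}\Big],$$

$$S_2=-\frac{\omega a^2}{1+a^2},\qquad S_3=S_2+\epsilon\zeta,\qquad\zeta=\frac{(1-\rho^2)a}{1+a^2}.\tag{8}$$

For $0<|a|\le1/2$, both $S_i$ are nonzero, and

$$F(a,0)=(\rho a,0).\tag{9}$$

At this minimizer, $\langle K,D\rangle=\zeta$, $\langle K^T,D\rangle=0$, and $\langle G,D\rangle=-a\zeta$. The residual is thus

$$Z=a\zeta E_{00}-\zeta E_{10}+\tau\big((1-\chi a\zeta)J+\zeta N\big).\tag{10}$$

Constants below may depend on $\epsilon$ and $r$, but not on $a$ or on small $\tau\ge0$.

**Lemma 6.** *At $(a,0)$, the derivative of the $\Xi$-component of $F^4$ with respect to $\Xi$ has norm $O(|a|+\tau)$ as $a\to0$.*

*Proof.* By (9), this derivative is the product of the four corresponding one-step derivatives. Differentiating the normal equations shows that the first-order response $\dot V$ to $\Xi$ minimizes

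$$q\big(\Xi V(a)^T+U(a)\dot V^T\big)-2\langle Z^T\Xi,\dot V\rangle.\tag{11}$$

By (6) and (10), this problem separates into the following groups of variables.

*Columns $0$ and $\mathsf E$ of $\Xi$.* The vector $\Xi_{\mathsf O,0}$ interacts only with $\dot V_{\mathsf O,0}$, through coefficients of size $O(\tau)$. For $j\in\mathsf E$, we have $\dot V_{\cdot j}=-Z^T\Xi_{\cdot j}$. Changes in the pivot rows $\mathsf E$ do not affect the chart coordinates to first order. So one step multiplies this group by $O(|a|+\tau)$.

*The entries $\Xi_{12}$ and $\Xi_{13}$.* Set $\Xi_{1i}=1$. In (11), the vector $w=w^i$ is free, while $c=c^i=s(1,a)^T+(0,S_i)^T$ with $s$ free. The linear term is $2\zeta w_0$. Before the exchange of indices, the new chart coordinate is

$$(w_1-\rho aw_0)/S_i.\tag{12}$$

The minimizer is $O(|a|)$. Up to errors $O(a^2)$, we may compute it using $c=(s,0)^T$ when $i=2$ and $c=(s,\epsilon\zeta)^T$ when $i=3$.

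For $i=2$, the objective becomes $(s-\epsilon(w_0+w_1))^2+\|w\|^2+2\zeta w_0$, whose minimizer has $w_1=0$. For $i=3$, the objective is $R(w,c)+2\zeta w_0$. Its gradient vanishes at $w=(-\zeta,0)^T$, $s=-\epsilon\zeta$, because $\rho+\rho\epsilon^2+\epsilon\nu=0$.

In both cases the numerator of (12) is $O(a^2)$. The multiplier is therefore $O(1)$ for $i=2$ and $O(|a|)$ for $i=3$. Since the indices are exchanged after every step, two steps give $O(|a|)$.

*The block $A=\Xi_{\mathsf O,\{2,3\}}$.* Put $B=\dot V_{\mathsf O,\{2,3\}}$ and $S=\operatorname{diag}(S_2,S_3)$. The relevant part of (11) is

$$h(B)-2\tau\langle JA\Psi+\zeta N^TA,B\rangle,\qquad\Psi=(1-\chi a\zeta)I-\chi\epsilon S.$$

The last term of $\Psi$ comes from $[G,J]$. By the choice of $\chi$, the first diagonal entry of $\Psi$ equals $1/(1+a^2)$. Minimization gives

$$B_0=\tau\big(A_0\Psi+\epsilon\mu\zeta(A_2\Pi-A_1)\big),\qquad B_1=\epsilon B_0,\qquad B_2=\epsilon B_0\Pi.\tag{13}$$

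Note that $A_3$ has no effect on any block of $B$.

Mark quantities at the next step by $+$. Then $a^+=\rho a$ and $A^+=BS^{-1}\Pi$. With $\tilde S=\Pi S\Pi$, equation (13) yields

$$B_0^+=\tau B_0\Pi\Big[\tilde S^{-1}\Psi^++\epsilon^2\mu\zeta^+(S^{-1}-\tilde S^{-1})\Big].$$

The matrix in brackets is diagonal. By (8), its first entry is

$$\frac1{S_3}\Big(\frac1{1+\rho^2a^2}+\epsilon^2\mu\zeta^+\frac{\epsilon\zeta}{S_2}\Big)
=\frac{1-\epsilon^3\mu\rho(1-\rho^2)^2/\omega}{S_3(1+\rho^2a^2)}=0.$$

Thus $B_0^+$ equals $B_0$ times a strictly upper triangular $2\times2$ matrix. The product of two such matrices is zero. Hence $B_0,B_1,B_2$ vanish at the third step, and all of $B$ vanishes at the fourth. □

**An open basin.** The least squares solution $V$ is smooth in $(a,\Xi,\tau)$, including at $a=0$. The chart coordinates of $F$ are obtained by multiplying the nonpivot rows of $V$ by the inverse of its pivot block and exchanging two columns.

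By (8), that inverse is $O(a^{-2})$ on a ball of radius $ca^2$ about $(a,0)$. On this ball, the first and second derivatives of $F$ are $O(a^{-4})$ and $O(a^{-6})$. For small $|a|$, the chain rule now shows that $F^4$ is defined on the ball of radius $|a|^{40}$, with both derivatives bounded by $|a|^{-40}$.

Suppose $\|\Xi\|<|a|^{42}$, and write $(a',\Xi')=F^4(a,\Xi)$. Taylor's theorem and Lemma 6 give

$$|a'-\rho^4a|\le a^2,\qquad\|\Xi'\|\le C(|a|+\tau)|a|^{42}.$$

Choose $a_1,\tau_1>0$ small enough that $a_1\le\rho^4/2$ and $C(a_1+\tau_1)<(\rho^4/2)^{42}$. For every $\tau\le\tau_1$, the map $F^4$ sends the open set

$$\mathcal K=\{(a,\Xi):0<|a|<a_1,\ \|\Xi\|<|a|^{42}\}$$

into itself and at least halves $|a|$. A trajectory that enters $\mathcal K$ therefore keeps rank $r$, and its products converge to $U(0)V(0)^T=\bar W$.

By (9), the orbit of $(a_0,0)$ enters $\mathcal K$ after finitely many steps. By continuity, so does every orbit starting in some neighborhood $\mathcal V$ of $(a_0,0)$. We may choose $\mathcal V$ independently of $\tau$, provided $\tau$ is small enough.

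**Random initialization.** Restore the padding. Split the Gaussian matrix $U_0$ into its $r+9$ nonpadding rows $U'$ and its padding rows $U''$. The first step minimizes

$$q(U'V^T)+\|U''V^T\|^2-2\langle H(W^*),U'V^T\rangle.$$

The padding rows of its solution $V_1$ vanish, as do those of all later factors.

Let $d\to\infty$ and $\tau\to0$. Then $U''^TU''/d\to I$ in probability and $H(W^*)\to G+I_{\mathsf E}$. The normal equations give

$$d\,V_1\longrightarrow(G+I_{\mathsf E})U'\quad\text{in probability}.$$

By (5), the limit almost surely has rank $r$ and spans the same space as $U(a_0)$. This space is unchanged by exchanging coordinates 2 and 3. So the probability that the first step lands in $\mathcal V$ tends to one. Choosing $\tau>0$ small and $d$ large completes the proof of Theorem 1. □

The spectral initialization of [6] fails on the same problems, because the leading rank-$r$ singular subspace of $H(W^*)$ also lies in $\mathcal V$ for small $\tau$. This is consistent with [6], since our $W^*$ has condition number of order $1/\tau$.

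### 3.3. Generic features

The cancellation above requires specially chosen features. Let $\mathbf 1_\Omega$ denote the $n_1\times n_2$ indicator matrix of $\Omega$.

**Theorem 3.** *Fix $W^*$ of rank $r$, and suppose that $\operatorname{rank}\mathbf 1_\Omega\ge4r(d_1+d_2)$. For Lebesgue-almost every $(X,Y)$, Assumption 1 holds and no regular trajectory has a rank-deficient limit. If such features also satisfy Assumption 2, then $W_t\to W^*$ for almost every $U_0$.*

*Proof.* For nonzero real matrices $D,\Lambda$ of rank at most $2r$, consider the homogeneous polynomial

$$\phi_{D,\Lambda}(X,Y)=\sum_{(i,j)\in\Omega}(x_i^TDy_j)(x_i^T\Lambda y_j).$$

We first show that its complex critical set has codimension at least $\operatorname{rank}\mathbf 1_\Omega$. Choose $x,y$ with $(x^TDy)(x^T\Lambda y)\ne0$, and restrict to the linear subspace $x_i=s_ix$, $y_j=t_jy$. There the polynomial is a nonzero multiple of $\sum_\Omega s_i^2t_j^2$.

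A critical point at which $s,t$ have supports $\mathsf I,\mathsf J$ satisfies $(\mathbf 1_\Omega)_{\mathsf I\mathsf J}(t_j^2)_{j\in\mathsf J}=0$. Within the subspace, these points have codimension at least

$$|\mathsf I^c|+|\mathsf J^c|+\operatorname{rank}(\mathbf 1_\Omega)_{\mathsf I\mathsf J}\ge\operatorname{rank}\mathbf 1_\Omega.$$

Each irreducible component of the full critical set is a cone, so it meets the subspace. The affine dimension theorem gives the claimed bound, which then also holds for the real critical set.

The pairs $(D,\Lambda)$ form a semialgebraic set of dimension less than $4r(d_1+d_2)$. Hence, outside a null set of features,

$$\nabla\phi_{D,\Lambda}(X,Y)\ne0\quad\text{for all such }D,\Lambda.\tag{14}$$

If $q(D)=0$, then $\nabla\phi_{D,D}=0$. So (14) and compactness imply Assumption 1.

Suppose a regular trajectory converges to $\bar W$ of rank less than $r$. Along a subsequence, its column and row spaces converge to $r$-dimensional spaces $\mathcal U,\mathcal V$ containing those of $\bar W$. By (1),

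$$\phi_{W^*-\bar W,\Lambda}(X,Y)=0\quad\text{for all }\Lambda\in\mathcal U\otimes\mathbb R^{d_2}+\mathbb R^{d_1}\otimes\mathcal V.$$

For a fixed triple $(\mathcal U,\mathcal V,\bar W)$, these are $r(d_1+d_2-r)$ equations on the features. Their gradients are independent wherever (14) holds. The triples form a semialgebraic family of dimension

$$r(d_1-r)+r(d_2-r)+r^2-1=r(d_1+d_2-r)-1.$$

The features admitting such a triple therefore form a null set. The last assertion follows from Theorem 2. □

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $X,Y$ have independent standard Gaussian entries, and let the observations lie in distinct rows and columns. If $m\ge Cr(d_1+d_2)\log(d_1+d_2)$, then with probability at least $1-C/(d_1+d_2)$, AM converges to $W^*$ from almost every initialization.*

*Proof.* The measurements are independent Gaussian rank-one measurements. With the stated sample size and probability, [5, Theorem 1.4] shows that every second-order critical point has product $W^*$. Since $\operatorname{rank}\mathbf 1_\Omega=m$, Theorem 3 applies. □

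Theorem 3 admits no iteration bound in terms of the dimensions, $W^*$, and $\delta$ alone. The problems of Section 3.2 have $\operatorname{rank}\mathbf 1_\Omega=m\ge d^2$, so for large $d$ the theorem covers arbitrarily small perturbations of their features. By continuity, a small enough perturbation keeps the loss above half the original saddle value for any prescribed number of steps, with probability nearly $p$.

## 4. CONCLUSION

We asked whether the benign landscape of factorized IMC is enough to make AM succeed. With well-posed least squares steps, it is enough exactly when the rank is at most two. At higher ranks the only remaining obstruction, outside a null set of initializations, is the simultaneous collapse of at least two singular values. This collapse can capture nearly all random initializations even when the measurements are almost an isometry. Generic features remove it when the indicator matrix of the observations has large enough rank.

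Our counterexamples use designed features and observations, ill-conditioned targets, and exact arithmetic. We have not determined whether such failure can occur for well-conditioned targets, and Corollary 1 gives no rate of convergence.

## 5. REFERENCES

[1] P. Jain and I. S. Dhillon, "Provable inductive matrix completion," arXiv:1306.0626, 2013.

[2] K. Zhong, P. Jain, and I. S. Dhillon, "Efficient matrix sensing using rank-1 Gaussian measurements," in *Proc. ALT*, 2015, pp. 3–18.

[3] M. Ghassemi, A. D. Sarwate, and N. Goela, "Global optimality in inductive matrix completion," in *Proc. IEEE ICASSP*, 2018.

[4] P. Zilber and B. Nadler, "Inductive matrix completion: No bad local minima and a fast algorithm," in *Proc. ICML*, 2022.

[5] A. D. McRae, "Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements," arXiv:2609.06146, 2026.

[6] P. Jain, P. Netrapalli, and S. Sanghavi, "Low-rank matrix completion using alternating minimization," in *Proc. ACM STOC*, 2013, pp. 665–674.

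[7] K. Lee and D. Stöger, "Randomly initialized alternating least squares: Fast convergence for matrix sensing," arXiv:2204.11516, 2022.

[8] K. A. Chandrasekher, M. Lou, and A. Pananjady, "Alternating minimization for generalized rank one matrix sensing: Sharp predictions from a random initialization," arXiv:2207.09660, 2022.

[9] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[10] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782, 2026.

[11] Q. Li, Z. Zhu, and G. Tang, "Alternating minimizations converge to second-order optimal solutions," in *Proc. ICML*, 2019.

[12] E. Levin, J. Kileel, and N. Boumal, "Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy," *Math. Program.*, vol. 199, 2023.

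[13] T. Y. Hou, Z. Li, and Z. Zhang, "Asymptotic escape of spurious critical points on the low-rank matrix manifold," arXiv:2107.09207, 2021.

[14] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, 2005.

[15] K. Życzkowski, P. Horodecki, A. Sanpera, and M. Lewenstein, "Volume of the set of separable states," *Phys. Rev. A*, vol. 58, 1998.
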